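# A Short Proof of the Bootstrap Coupling Rate in Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Härdle, Ritov and Song coupled the bootstrap error of a kernel quantile smoother to a copy of its true error, with uniform accuracy $\mathcal O_p(n^{-2/5})$. This paper gives a short proof of that theorem, including the required bound for the estimated residual distribution. The only results imported are the symmetrisation inequality and Lévy's inequality. The rate $h^2+(nh)^{-1/2}$ is obtained for every bandwidth $h\to0$ with $nh^4\to\infty$. We use part of the original assumptions on the model and the pilot estimate, with two provisos: the kernel has bounded variation, and the hypotheses hold up to one bandwidth beyond the interval considered. Examples show that neither proviso can simply be omitted.

**Keywords:** Bootstrap, Coupling, Quantile Regression, Kernel Smoothing, Maximal Inequality

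**JEL classification:** C14; C21

## 1 Introduction

Regression quantiles, due to Koenker and Bassett (1978), describe how a covariate acts on each part of the distribution of a response. When a quantile curve is fitted by kernel smoothing, conclusions about its shape require control of the error at all locations at once. Härdle and Song (2010) obtained such control from an extreme value limit. Limits of this kind are approached only logarithmically, see Hall (1991), which makes resampling attractive.

Härdle, Ritov and Song (2010), henceforth HRS, resample from a local distribution of residuals around an oversmoothed pilot curve, a device used for mean regression by Härdle and Marron (1991). Their main result, Theorem 2.1, couples the bootstrap error to a copy of the true error within $\mathcal O_p(n^{-2/5})$. The journal version is Song et al. (2012), and Härdle et al. (2015) carry the coupling over to additive models. Our numbering and detailed comparisons refer to HRS. Another line of work rests on uniform Bahadur representations, such as those of Kong et al. (2010) and Guerre and Sabbah (2012). Chao et al. (2017), for instance, resample the leading term of such a representation.

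The proof in HRS imports a bound for the residual distribution from Franke and Mwita (2003) and converts it into a bound for the inverse distribution function. It then compares two estimating equations, passes to their roots by an argument of Härdle and Song (2010) under two further assumptions, and interpolates between design points.

We replace all these steps by working at the scale of the bandwidth $h$, which is much coarser than the estimation error. A crude bound places the smoother within $\mathcal O(h)$ of the true curve. From then on only a strip of probability $\mathcal O(h)$ around the curve matters. The *same* crude bound, restricted to this strip, gives $(nh)^{-1/2}$ with no logarithm, while linearisation across the strip costs $h^2$. Finally, the two coupled smoothers count the same uniform variables below nearly equal thresholds, so monotonicity compares them at every point. No grid, chaining, exponential inequality or Bahadur representation is needed.

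The coupling is that of HRS, and the separate tools are classical. Summation by parts against a kernel of bounded variation goes back to Nadaraya (1965). Our crude bound is a form of the $n^{-1/2}$ rate for bivariate empirical distribution functions (Kiefer and Wolfowitz, 1958), proved one coordinate at a time in the spirit of Wichura (1969). That short increments of an empirical distribution fluctuate less than its values is the idea behind Bahadur (1966). Dümbgen and Lüthi (2022) also use monotone comparison with uniform variables for quantile curves. What this paper adds is their combination at scale $h$.

Section 2 states the results and relates the assumptions to those of HRS. Section 3 notes a consequence for partial linear models (PLMs). Complete proofs are in Section 4.

## 2 Bootstrap coupling in the univariate case

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)$, where $Y=l(X)+\varepsilon$. Given $X=x$, the error has distribution function $F(\cdot|x)$, with $F(0|x)=p\in(0,1)$. Fix $J^*=(a,b)$ with $0<a<b<1$, and put $J_h=(a-h,b+h)$. For $x,x'\in[0,1]$ we assume:

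**(A1).** $X$ has a density with $f_X(x)\ge\lambda_0>0$, and $|l(x)-l(x')|\le\lambda_1|x-x'|$.

**(A2).** There are a function $f_0\ge\lambda_3>0$ and a constant $C$ such that, for all $t$,
$$|F(t|x')-p-f_0(x)t|\le C(t^2+|x'-x|^2).$$

Both follow from the assumptions of the same name in HRS. The additional term $A(x)(x'-x)$ in their expansion vanishes, as $t=0$ shows. Taking $t=1$ and $x'=x$ gives $f_0\le 1+C$.

The kernel $K$ is a probability density with compact support and finite total variation $V$. After rescaling $h$, the support lies in $[-1,1]$. Write $K_h(u)=h^{-1}K(u/h)$. Throughout,
$$h\to0,\qquad nh^4\to\infty,\qquad \delta_n=h^2+(nh)^{-1/2}.\tag{1}$$
In particular $\delta_n=o(h)$. The quantile smoother is
$$l_h(x)=\inf\Big\{y:\sum_j w_j(x)\mathbf 1\{Y_j\le y\}\ge p\Big\},\qquad w_j(x)=\frac{K_h(x-X_j)}{\sum_k K_h(x-X_k)}.\tag{2}$$
The pilot $l_g$ may be any estimate satisfying:

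**(A3).** $\displaystyle\sup_{x\in J^*,\,|x'-x|\le h}|l_g(x')-l_g(x)-l(x')+l(x)|=\mathcal O_p(\delta_n).$

By the mean value theorem, this follows from the condition $\sup|l_g'-l'|=o_p(\delta_n/h)$ in (A3) of HRS, taken over $J_h$.

All sampling error is controlled by one inequality. For a Borel set $S\subset\mathbb R^2$, let
$$H_n^S(x,y)=n^{-1}\sum_{j}K_h(x-X_j)\,\mathbf 1\{Y_j\le y,\ (X_j,Y_j)\in S\},$$
and write $\mathsf P(S)=\mathsf P\{(X,Y)\in S\}$.

**LEMMA 2.1** *For every Borel set $S$,*
$$\mathsf E\sup_{x\in\mathbb R,\ y\le\infty}|H_n^S(x,y)-\mathsf EH_n^S(x,y)|\le\frac{8V}{h}\sqrt{\frac{\mathsf P(S)}{n}}.$$

For the whole plane this bound is $o(h)$. For a strip of probability $\mathcal O(h)$ it is $\mathcal O\{(nh)^{-1/2}\}$. These two cases give the two parts of the next lemma. The second part concerns the residual distribution proposed by HRS,
$$\hat F(t|x)=\sum_j w_j(x)\mathbf 1\{Y_j-l_h(x)\le t\}.\tag{3}$$

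**LEMMA 2.2** *Assume (1), (A1) and (A2), and put $L=\lambda_1+1$.*

*(i) With probability tending to one, for all $x\in J_h$ the weights in (2) are defined and $-Lh<l_h(x)-l(x)\le Lh$.*

*(ii) The estimate (3) satisfies*
$$\max_{i:X_i\in J_h}\ \sup_{|t|\le Mh}|\hat F(t|X_i)-F(t|X_i)|=\mathcal O_p(\delta_n)\quad\text{for every fixed }M>0.\tag{4}$$

Let $U_1,\dots,U_n$ be i.i.d. uniform on $(0,1)$ and independent of the data. With left-continuous inverses, define the bootstrap sample and its coupled counterpart by
$$Y_i^*=l_g(X_i)+\hat F^{-1}(U_i|X_i),\qquad Y_i^\#=l(X_i)+F^{-1}(U_i|X_i).\tag{5}$$
Let $l_h^*$ and $l_h^\#$ be the smoothers (2) computed from these samples. The pairs $(X_i,Y_i^\#)$ have the same joint law as the data.

**THEOREM 2.1** *Let $K$ be as above and assume (1) and (A1)–(A3). Let $\hat F$ be the estimate (3), or any other family of estimated distribution functions satisfying (4). Then*
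$$\sup_{x\in J^*}|l_h^*(x)-l_g(x)-l_h^\#(x)+l(x)|=\mathcal O_p(\delta_n).$$
*For $h\asymp n^{-1/5}$ the right-hand side is $\mathcal O_p(n^{-2/5})$.*

HRS take $h\asymp n^{-1/5}$ and assume the conclusion of their Lemma 2.1. It bounds $|\hat F-F|$ on $|t|<\epsilon$ by $\mathcal O_p(S_n\delta_n\epsilon^{1/2}+\epsilon^2)$, where $S_n$ grows more slowly than any power of $n$. Taking $\epsilon=2Mh$ gives the rate in (4). Their general $\hat F$ is therefore covered, and for (3) no such hypothesis is needed. Like their theorem, ours concerns the coupling error and takes the accuracy of the pilot as an assumption.

Two provisos go beyond the wording of HRS, and without them the statement fails. To see this, let $X$ be uniform on $[0,1]$, let $\varepsilon$ be independent and uniform on $[-1,1]$, and take $l=0$ and $p=1/2$.

1) *Some regularity of $K$ is needed.* Let $K(u)=-\frac12\log|u|$ for $0<|u|\le1$, let $l_g=0$, and let $\hat F$ be the law of $\varepsilon$ clipped to $[-\frac12,\frac12]$. Then $\hat F=F$ near zero. Since $w_i(x)\to1$ as $x\to X_i$, the supremum in the theorem is at least $\max_{X_i\in J^*}|Y_i^*-Y_i^\#|$, which tends to $\frac12$. Bounded variation excludes this. It admits the uniform kernel and every compactly supported Lipschitz kernel, including the quartic kernel of HRS.

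2) *The hypotheses must extend beyond $J^*$,* because the smoother uses design points throughout $J_h$. Take the uniform kernel and $\hat F=F$, with $l_g=0$ on $J^*$ and $l_g=3$ elsewhere. At $x=a+h/2$ a quarter of the window is shifted, so $l_h^*(x)\to\frac13$ and $l_h^\#(x)\to0$ in probability. If the hypotheses on $l_g$ and $\hat F$ hold only on $J^*$, the same proof gives the conclusion on $(a+h,b-h)$.

## 3 Bootstrap coupling in PLMs

Suppose that we observe $X_i$, a vector $W_i$ and the response $W_i^\top\beta+Y_i$. Subtracting a fitted linear part leaves $\tilde Y_i=Y_i-W_i^\top(\hat\beta-\beta)$. Let $\tilde F$ be the estimate (3) computed from the pairs $(X_i,\tilde Y_i)$.

**PROPOSITION 3.1** *Under the assumptions of Theorem 2.1, suppose that $\zeta_n=\max_i|W_i^\top(\hat\beta-\beta)|=\mathcal O_p(\delta_n)$. Then the conclusion of the theorem holds with $\tilde F$ in place of $\hat F$ in (5).*

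The condition on $\zeta_n$ holds for bounded $W_i$ and any $\sqrt n$-consistent $\hat\beta$.

## 4 Appendix

Expectations and probabilities are outer ones where necessary. Let $\sigma_1,\dots,\sigma_n$ be independent fair signs, independent of the data. We use two textbook facts.

*Symmetrisation* (van der Vaart and Wellner, 1996, Lemma 2.3.1). For i.i.d. $Z_j$ and a class of bounded measurable functions $\varphi$,
$$\mathsf E\sup_\varphi\Big|\sum_j\{\varphi(Z_j)-\mathsf E\varphi(Z_j)\}\Big|\le2\,\mathsf E\sup_\varphi\Big|\sum_j\sigma_j\varphi(Z_j)\Big|.$$

*Lévy's inequality*, in integrated form (Ledoux and Talagrand, 1991, Proposition 2.3). For fixed vectors $v_j$ in a normed space,
$$\mathsf E\max_{m\le n}\Big\|\sum_{j\le m}\sigma_jv_j\Big\|\le2\,\mathsf E\Big\|\sum_{j\le n}\sigma_jv_j\Big\|.$$

**Proof of Lemma 2.1.** Fix the data and label them so that $X_1\le\dots\le X_n$. Put
$$e_j=\mathbf 1\{(X_j,Y_j)\in S\},\qquad T_m(y)=\sum_{j\le m}\sigma_je_j\mathbf 1\{Y_j\le y\}.$$
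With $k_j=K\{(x-X_j)/h\}$ and $k_{n+1}=0$, summation by parts gives, for all $x$ and $y$,
$$\Big|\sum_j\sigma_jk_je_j\mathbf 1\{Y_j\le y\}\Big|=\Big|\sum_m(k_m-k_{m+1})T_m(y)\Big|\le V\max_m\|T_m\|_\infty .$$
Apply Lévy's inequality in the supremum norm. Then apply it on the real line, noting that each $T_n(y)$ is a partial sum of the $\sigma_je_j$ arranged by increasing $Y_j$. This gives
$$\mathsf E_\sigma\max_m\|T_m\|_\infty\le2\,\mathsf E_\sigma\|T_n\|_\infty\le4\,\mathsf E_\sigma\Big|\sum_j\sigma_je_j\Big|\le4\Big(\sum_je_j\Big)^{1/2}.$$
By Jensen's inequality the last term has expectation at most $4\{n\mathsf P(S)\}^{1/2}$. Symmetrisation and division by $nh$ finish the proof. $\square$

**Proof of Lemma 2.2.** Take $n$ so large that $[a-2h,b+2h]\subset[0,1]$, and fix any $B\ge L$. All remainders below are uniform in $x\in J_h$ and $s,t\in[-Bh,Bh]$. Write
$$H_n=H_n^{\mathbb R^2},\qquad D(x)=\mathsf EK_h(x-X)\ge\lambda_0,\qquad G_x(t)=\frac{H_n\{x,l(x)+t\}}{H_n(x,\infty)}.$$
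Thus $\theta_x=l_h(x)-l(x)$ is the smallest point at which $G_x$ reaches $p$. Conditioning on $X$ and using (A1) and (A2),
$$\begin{aligned}\mathsf EH_n\{x,l(x)+t\}&=\mathsf E\big[K_h(x-X)F\{t+l(x)-l(X)|X\}\big]\\&=D(x)\big[p+f_0(x)(t-\mu_x)+\mathcal O(h^2)\big],\end{aligned}\tag{6}$$
where $\mu_x=\mathsf E[K_h(x-X)\{l(X)-l(x)\}]/D(x)$ satisfies $|\mu_x|\le\lambda_1h$.

(i) Lemma 2.1 for the whole plane gives $\sup|H_n-\mathsf EH_n|=o_p(h)$, since $nh^4\to\infty$. Hence $H_n(x,\infty)=D(x)\{1+o_p(h)\}$, and by (6),
$$G_x(t)=p+f_0(x)(t-\mu_x)+o_p(h).$$
It follows that $G_x(-Lh)\le p-\lambda_3h+o_p(h)$ and $G_x(Lh)\ge p+\lambda_3h+o_p(h)$, which proves (i).

(ii) Every observation contributing to $H_n\{x,l(x)+t\}-H_n\{x,l(x)+s\}$ lies in the single strip
$$S=\{(x',y):\ x'\in[0,1],\ -(B+\lambda_1)h<y-l(x')\le(B+\lambda_1)h\}.$$
This increment is therefore unchanged when $H_n$ is replaced by $H_n^S$. By (A2), $\mathsf P(S)=\mathcal O(h)$, so Lemma 2.1 places the increment within $\mathcal O_p\{(nh)^{-1/2}\}$ of its mean. Taking the mean from (6) and dividing by $D(x)\{1+o_p(h)\}$, we get
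$$G_x(t)-G_x(s)=f_0(x)(t-s)+\mathcal O_p(\delta_n).\tag{7}$$
Now $\hat F(t|x)=G_x(\theta_x+t)$ and $G_x(\theta_x-\delta_n)<p\le G_x(\theta_x)$, so
$$G_x(\theta_x+t)-G_x(\theta_x)\le\hat F(t|x)-p\le G_x(\theta_x+t)-G_x(\theta_x-\delta_n).$$
Choose $B=M+L+1$. By (i) and (7), both outer terms equal $f_0(x)t+\mathcal O_p(\delta_n)$ for $|t|\le Mh$. By (A2), so does $F(t|x)-p$. This proves (4). $\square$

**Proof of Theorem 2.1.** By Lemma 2.2(ii), condition (4) holds in either case. For $x\in J^*$ only indices with $|X_i-x|\le h$ carry weight. For these define the thresholds
$$u_i^\#(t)=F\{t+l(x)-l(X_i)|X_i\},\qquad u_i^*(t)=\hat F\{t+l_g(x)-l_g(X_i)|X_i\}.$$
Any distribution function $Q$ satisfies $Q^{-1}(u)\le t$ if and only if $u\le Q(t)$. Hence $\theta^\#=l_h^\#(x)-l(x)$ and $\theta^*=l_h^*(x)-l_g(x)$ are, respectively, the smallest points at which
$$G^\#(t)=\sum_iw_i(x)\mathbf 1\{U_i\le u_i^\#(t)\}\quad\text{and}\quad G^*(t)=\sum_iw_i(x)\mathbf 1\{U_i\le u_i^*(t)\}$$
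reach $p$.

Let $\rho_n$ be the supremum, over these $x$ and $i$ and over $|t|\le(L+1)h$, of the distance of either threshold from the line
$$t\mapsto p+f_0(X_i)\{t+l(x)-l(X_i)\}.$$
The argument of $F$ above is at most $2Lh$ in absolute value. By (A3), the argument of $\hat F$ differs from it by $\mathcal O_p(\delta_n)=o_p(h)$. Thus (A2), (4) with $M=3L$, and the boundedness of $f_0$ give $\rho_n=\mathcal O_p(\delta_n)$.

Put $\eta_n=2\rho_n/\lambda_3$. With probability tending to one, $\eta_n\le h$ and, by Lemma 2.2(i) applied to the pairs $(X_i,Y_i^\#)$, also $\theta^\#\in(-Lh,Lh]$ for all $x\in J^*$. Work on this event. Each line has slope at least $\lambda_3$, so
$$u_i^*(t-\eta_n)\le u_i^\#(t)\le u_i^*(t+\eta_n),\qquad|t|\le Lh,$$
and consequently
$$G^*(t-\eta_n)\le G^\#(t)\le G^*(t+\eta_n),\qquad|t|\le Lh.$$
At $t=\theta^\#$ the right inequality gives $\theta^*\le\theta^\#+\eta_n$. For $-Lh\le t<\theta^\#$ the left one gives $G^*(t-\eta_n)<p$, so $\theta^*>t-\eta_n$. Letting $t\uparrow\theta^\#$, we conclude that
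$$\sup_{x\in J^*}|\theta^*-\theta^\#|\le\eta_n=\mathcal O_p(\delta_n).\qquad\square$$

**Proof of Proposition 3.1.** Moving every response by at most $\zeta_n$ moves the quantile (2) by at most $\zeta_n$, and each residual by at most $2\zeta_n$. With $\hat F$ as in (3),
$$\hat F(t-2\zeta_n|x)\le\tilde F(t|x)\le\hat F(t+2\zeta_n|x).$$
By Lemma 2.2(ii) and (A2), $\tilde F$ satisfies (4), and Theorem 2.1 applies. $\square$
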